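\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}

\title{How Far Can a Pilot Safely Move an Experiment\\ Away from Balance?}
\author{Claude}
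\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A pilot study may suggest unequal treatment shares, but following the suggestion
can be much worse than balanced randomization when outcomes are heavy-tailed. We
determine exactly how far it can be followed when nothing is assumed beyond
finite variances. Call a two-wave experiment safe if, under every outcome
distribution, it meets the optimal high-confidence error bound of a balanced
experiment of the same total size, up to a factor arbitrarily close to one. As
the confidence level tends to one, the smallest share that a safe experiment can
give to an arm is an explicit function of the fraction $\pi$ of units in the
pilot. It is $1/2-\sqrt{\pi/18}+O(\pi)$ for small $\pi$ and reaches $1/4$ at
$\pi=1/2$. No estimator permits a smaller share, and no sequential design can go
below $1/4$. We attain this frontier by clipping the feasible Neyman Allocation
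and using a new empirical likelihood estimator. Its finite-sample error bound
improves on that of balance by the full variance reduction predicted by the
pilot, whatever the kurtosis. We obtain the frontier for any number of arms or
strata and for any tolerated loss relative to balance.
\end{abstract}

\noindent{\it JEL Classification:} C14, C21, C90

\noindent{\it Keywords:} Experiment design, Neyman Allocation, pilot studies,
heavy tails

\section{Introduction}

The Neyman Allocation \citep{neyman} samples each arm of an experiment in
proportion to its standard deviation. Its feasible version (FNA) estimates the
standard deviations from a pilot. \citet{cai} show that this can backfire. With a
pilot of fixed size, the FNA can be less precise than balanced randomization, and
the pilot size needed to avoid this grows with the kurtosis of the outcomes. Over
all distributions with finite variances, the loss is unbounded. They suggest
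regularizing towards balance and compare some ways of doing so by simulation.

This leaves a basic question open. A researcher does not know the kurtosis, and a
pilot cannot bound it, since the outcomes that matter may be too rare to appear
there. Can any procedure gain from the pilot without risking a loss relative to
balance? If so, how much can it gain, and how does this depend on the size of the
pilot?

We answer these questions exactly for a high-confidence criterion. Let
$V=2\sigma^2(1)+2\sigma^2(0)$. A balanced experiment with $n$ units can estimate
the average treatment effect (ATE) to within $\sqrt{2V\log(1/\delta)/n}$ with
probability $1-\delta$, up to a factor that tends to one as $\delta\to0$ and
$\log(1/\delta)/n\to0$. This holds for every distribution with finite variances
\citep{lee}, and the constant cannot be improved even for normal outcomes
\citep{catoni}. We call a two-wave procedure safe if it keeps this guarantee. The
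procedure may use any allocation rule and any estimator.

Our main result is an explicit function $w_*(\pi)$ of the pilot's share $\pi$ of
the sample, with two properties. First, a safe procedure must give each arm at
least $w_*(\pi)$ times its balanced sample size, with high probability, under
every distribution. Second, this is the only restriction. There is a safe
procedure whose asymptotic variance, under every distribution, is that of the best
allocation satisfying the restriction. In finite samples, its error bound is that
of balance with $V$ reduced by the entire gain that the pilot predicts. This is
true even if the pilot has missed most of the variance.

The function has a simple shape. It equals one at $\pi=0$, so a pilot that is a
vanishing fraction of the experiment justifies no departure from balance. This
extends the warning of \citet{cai} to all allocation rules and estimators. It then
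falls steeply, as $1-\sqrt{2\pi}/3+O(\pi)$. A pilot with $10\%$ of the units
allows any split up to about $57:43$. A pilot with half of the units allows any
split up to $3:1$, and no design with more waves can go further. We also solve the
problem in which the researcher accepts a worst-case variance inflation $H>1$, and
we allow any finite number of arms or strata.

Two ideas drive the upper bound. The first is that the pilot remains informative
after its observations have been pooled with the main wave. Extreme outcomes are
unlikely to have all missed it. Our estimator exploits this by adding to the
empirical likelihood ratio a charge for each main-wave outcome outside the range
of the pilot. The second is a sharp inequality showing that the least favorable
way to hide variance from a pilot is a single rare large outcome.

The closest work on design is \citet{yamin}, who also asks how far a pilot should
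move an experiment from balance. He studies the difference-in-means estimator for
bounded outcomes, or under a kurtosis bound, and attains the minimax regret up to
constant factors. \citet{hahn} prove efficiency of two-wave designs at a fixed
distribution. \citet{zhao} obtains rates of convergence to the Neyman variance
under kurtosis and tail conditions, and \citet{neopane} do so for bounded outcomes
in sequential experiments. We impose no such conditions, optimize over estimators
as well as designs, and obtain exact constants. In exchange, we control a high
quantile of the error in place of its mean square. Optimizing performance subject
to a bound on worst-case risk goes back to \citet{hodges}.

Our criterion comes from robust mean estimation \citep{catoni,devroye,lee}, where
the sample size is fixed and there is no allocation to choose. Our estimator
builds on empirical likelihood \citep{owen} and on the estimator of
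\citet{degenne}, who use the Hellinger bound of \citet{nishiyama}. Its coverage
proof uses the duality and mixture argument of \citet{agrawal}, modified to remove
a factor of $\log n$. Two-point lower bounds with a rare atom are standard
\citep{devroye}, and \citet{vanparys} show that two-point bounds are sharp for
known moment classes. To our knowledge, the frontier, the charge for exceeding the
pilot's range and the inequality that connects them are new.

Section~\ref{sec:framework} sets up the problem and Section~\ref{sec:toy} derives
the frontier informally in an example. Section~\ref{sec:theory} states the
results, Section~\ref{sec:size} evaluates them numerically and
Section~\ref{sec:conclusion} concludes. Appendix~\ref{sec:proofs} contains the
proofs.

\section{Framework}\label{sec:framework}

There are $K$ groups, indexed by $a$. The outcome in group $a$ has distribution
$F_a$, and we write $F=(F_a)$.

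\begin{assumption}\label{asm:moments}
Each $F_a$ has mean $\mu(a)$ and finite variance $\sigma^2(a)\ge0$.
\end{assumption}

The estimand is $\theta(F)=\sum_a\gamma_a\mu(a)$, with known $\gamma_a\neq0$. An
allocation is a vector of sample shares $p$ in a compact convex subset $\cP$ of
the simplex. The benchmark allocation $q\in\cP$ has positive entries. Let
\[
  V_F(p)=\sum_a\frac{\gamma_a^2\sigma^2(a)}{p_a}.
\]
In the \emph{leading case}, $a\in\{0,1\}$, $\theta=\mu(1)-\mu(0)$ is the ATE,
$\cP$ is the simplex and $q=(1/2,1/2)$. Contrasts between several treatments are
also covered. So are stratified experiments with known stratum shares, where the
groups are treatment-by-stratum cells and $\cP$ fixes the total for each stratum.

\begin{assumption}\label{asm:sampling}
The outcomes $Y_{a,1},Y_{a,2},\dots$ are i.i.d.\ from $F_a$ and independent across
groups. An experiment that assigns $n_a$ units to group $a$ observes the first
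$n_a$ of them.
\end{assumption}

This describes random assignment of units drawn from a superpopulation. It does
not restrict the dependence between the potential outcomes of a unit, since only
one is observed.

\begin{assumption}\label{asm:pilot}
The total sample size is $n$. The pilot consists of the first
$m_a=\lfloor\pi q_an\rfloor$ outcomes in each group, where $\pi\in(0,1)$. The case
$\pi=0$ stands for any deterministic pilot sizes $m_a=o(n)$.
\end{assumption}

These assumptions are maintained throughout. We consider two kinds of procedure,
both of which may be randomized and may depend on $n$ and $\delta$.
\begin{itemize}
\item \textbf{Two-wave procedures} use the pilot to choose $\widehat p\in\cP$ with
  $n_a:=\lfloor n\widehat p_a\rfloor\ge m_a$. The main wave brings the size of
  group $a$ up to $n_a$. An estimator $\widehat\theta$ is then computed from both
  waves.
\item \textbf{Sequential procedures} assign each of at most $n$ units after seeing
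  all earlier outcomes. For these we write $\widehat p_a=n_a/n$.
\end{itemize}

\begin{definition}\label{def:safe}
Let $H\ge1$. A procedure is \emph{$(H,\delta)$-safe} if, for all sufficiently
large $n$,
\[
  \sup_F\ \Prob_F\left(|\widehat\theta-\theta(F)|>
  \sqrt{\frac{2H\,V_F(q)\log(1/\delta)}{n}}\right)\le\delta .
\]
The supremum is over all $F$ satisfying Assumption~\ref{asm:moments}.
\end{definition}

The constant $H$ is the tolerated inflation of the benchmark variance. In the
leading case, applying the estimator of \citet{lee} to paired differences makes
the balanced experiment $(1+\varepsilon,\delta)$-safe for any $\varepsilon>0$ and
all small $\delta$. Thus $H=1$ corresponds to giving up nothing.

\begin{remark}
\citet{cai} estimate the ATE from the main wave alone. We count the pilot in the
budget and allow it to be reused, as in \citet{hahn}. The benchmark is therefore a
one-wave experiment with all $n$ units.
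\end{remark}

\section{Toy Example}\label{sec:toy}

This section is heuristic and shows where the frontier comes from. Take the
leading case with $H=1$, and put $L=\log(1/\delta)$. Treated outcomes are standard
normal. A control outcome equals a huge number $b$ with probability
$\lambda L/(n/2)$ and is zero otherwise. If the pilot contains no large control
outcome, it suggests moving units to treatment. Suppose the design responds by
giving control $wn/2$ units in total, where $\pi\le w<1$.

In units of $bL/(n/2)$, the control mean is $\lambda$ and the error allowed by
Definition~\ref{def:safe} is about $\sqrt{2\lambda}$. A safe procedure must
therefore distinguish $\lambda$ from $\lambda'$ whenever
$(\sqrt\lambda-\sqrt{\lambda'})^2>2$. The number of large outcomes is
approximately Poisson. The probability of finding none in the pilot and $\nu L$ in
the main wave is about $\delta^{J(\nu,\lambda)}$, where
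\begin{equation}\label{eq:J}
  J(\nu,\lambda)=w\lambda-\nu+\nu\log\frac{\nu}{(w-\pi)\lambda},
  \qquad J(0,\lambda)=w\lambda .
\end{equation}
If some $\nu$ makes both $J(\nu,\lambda)$ and $J(\nu,\lambda')$ smaller than one,
the same data are plausible under both values and safety fails. The minimum over
$\nu$ of the larger exponent is $\max_{0\le\alpha\le1}\Phi_\alpha(\lambda,\lambda')$,
where
\begin{equation}\label{eq:Phi}
  \Phi_\alpha(x,y)=w\{\alpha x+(1-\alpha)y\}-(w-\pi)\,x^\alpha y^{1-\alpha}.
\end{equation}
By homogeneity, safety requires
$2\max_\alpha\Phi_\alpha(\lambda,\lambda')\ge(\sqrt\lambda-\sqrt{\lambda'})^2$ for
all $\lambda,\lambda'$.

Two cases are easy to evaluate. If $\pi=0$, the hardest pairs have $\lambda'$
close to $\lambda$, and the requirement is $w\ge1$. The pilot gives no protection.
If $\pi=w$, the control arm is not sampled again, the hardest pairs have
$\lambda'$ close to zero, and the requirement is only $2w\ge1$. Against variance
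that the pilot has not revealed, a pilot unit is thus worth two ordinary units.
The next section interpolates between these cases and shows that no other
distribution imposes a stronger requirement.

\section{Theoretical Results}\label{sec:theory}

We first define the frontier. We then construct a procedure that attains it and
show that no procedure crosses it.

\subsection{The Frontier}

\begin{definition}
For $0\le\pi\le w$, with $\Phi_\alpha$ as in \eqref{eq:Phi}, let
\[
  \cE(\pi,w)=\inf_{r>1}\ \max_{0\le\alpha\le1}
  \frac{2\Phi_\alpha(r,1)}{(\sqrt r-1)^2},
  \qquad
  w_*(\pi,H)=\min\{w\ge\pi:\ H\,\cE(\pi,w)\ge1\}.
\]
The set of safe allocations and the best variance over this set are
\[
  \cP_*=\{p\in\cP:\ p_a\ge w_*(\pi,H)\,q_a\text{ for all }a\},
  \qquad V_*(F)=\min_{p\in\cP_*}V_F(p).
\]
\end{definition}

The quantity $\cE(\pi,w)$ is the effective size of a group, relative to its
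benchmark size, against variance that the pilot has not revealed. The function
$w_*(\pi)$ of the introduction is $w_*(\pi,1)$.

\begin{proposition}\label{prop:frontier}
The minimum defining $w_*$ is attained, and the following hold.
\begin{enumerate}
\item[(i)] For $w>\pi$,
\begin{equation}\label{eq:formula}
  \cE(\pi,w)=w\,\inf_{y>0}\
  \frac{y\coth y-1+\log\frac{\sinh y}{y}+\log\frac{w}{w-\pi}}{y\tanh(y/2)} .
\end{equation}
\item[(ii)] We have $w_*(\pi,H)=w_*(\pi H,1)/H$ and $w_*(0,H)=1/H$. For $\pi<1$,
  $1/(2H)\le w_*(\pi,H)\le1$. If $\pi H\ge1/2$, then $w_*(\pi,H)=\pi$. If
  $\pi H<1/2$, then $w_*(\pi,H)>1/(2H)$.
\item[(iii)] As $\pi\to0$, $w_*(\pi,1)=1-\sqrt{2\pi}/3+O(\pi)$. Moreover,
  $w_*(\pi,1)<1$ for every $\pi\in(0,1)$.
\end{enumerate}
\end{proposition}

\subsection{A Procedure That Attains the Frontier}\label{sec:procedure}

Fix $\pi\in(0,1)$, $H\ge1$ and a small tuning parameter $\eta>0$. Let
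$\ell=(1+\eta)\log(1/\delta)$.

\paragraph{Design.} Let $\widetilde\sigma^2(a)$ be the pilot variance in group
$a$, with divisor $m_a$, and let
$\widetilde V(p)=\sum_a\gamma_a^2\widetilde\sigma^2(a)/p_a$. Let $I_a$ be the
smallest closed interval containing the pilot outcomes of group $a$, and let $R_a$
be its length. Call the pilot \emph{regular} if
\begin{equation}\label{eq:gate}
  \max_a\gamma_a^2R_a^2\,\ell<\eta^2\,n\,\widetilde V(q).
\end{equation}
This says that no single pilot outcome has much influence. If the pilot is
regular, set
\[
  \widehat p\in\arg\min_{p\in\cP_*}\widetilde V(p),
  \qquad \Gamma=H\widetilde V(q)-\widetilde V(\widehat p)\ge0 .
\]
Otherwise set $\widehat p=q$ and $\Gamma=0$. In the leading case, a regular pilot
leads to the FNA clipped to $[w_*/2,\,1-w_*/2]$. When $H=1$, $\Gamma$ is the
variance reduction that the pilot predicts.

\paragraph{Estimator.} Let $\widehat P_a$ be the empirical distribution of all
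$n_a$ outcomes in group $a$. Let $N_a$ be the number of these outside $I_a$, and
let $\rho_a=\log\{n_a/(n_a-m_a)\}$, with $\rho_aN_a=0$ if $n_a=m_a$. Among all
$P=(P_a)$ with finite variances, retain
\begin{equation}\label{eq:region}
  \cC=\Big\{P:\ \sum_a\big[n_a\KL(\widehat P_a\,\|\,P_a)+\rho_aN_a\big]\le\ell\Big\}.
\end{equation}
Here $P_a$ may put mass outside the data. Define
\[
  r(P)=\sqrt{\frac{2\ell}{n}\big\{(H+\sqrt\eta)V_P(q)-\Gamma\big\}_+},
  \qquad
  \mathcal I=\bigcap_{P\in\cC}\big[\theta(P)-r(P),\ \theta(P)+r(P)\big],
\]
with $\mathcal I=\mathbb R$ if $\cC$ is empty. Let $\widehat\theta$ be the point
of $\mathcal I$ closest to $\theta(\widehat P)$, or $\theta(\widehat P)$ itself if
$\mathcal I$ is empty.\footnote{The mass that $P_a$ puts outside the data can be
moved to two points without changing its mean or variance or increasing the
divergence. The endpoints of $\mathcal I$ are therefore values of
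finite-dimensional programs and are measurable.} In the leading case,
$\theta(\widehat P)$ is the pooled difference in means.

\begin{theorem}\label{thm:upper}
Let $\pi\in(0,1)$ and $H\ge1$. There is $\eta_0>0$, depending only on
$(\pi,H,q)$, such that the following hold for every $\eta\le\eta_0$.
\begin{enumerate}
\item[(a)] There is $\delta_0>0$, depending only on $(\pi,H,q,\eta)$, such that
for all $\delta\le\delta_0$, all $n\ge\ell/\eta^2$ and all $F$,
\[
  \Prob_F\left((\widehat\theta-\theta(F))^2\le
  \frac{2\log(1/\delta)}{n}\Big\{(H+2\sqrt\eta)\,V_F(q)-\Gamma\Big\}\right)
  \ge1-\delta .
\]
In particular, the procedure is $(H+2\sqrt\eta,\delta)$-safe.
\item[(b)] Fix $\delta$ and any $F$ with $V_F(q)>0$, and let $n\to\infty$. Then
$\widehat\theta=\theta(\widehat P)$ with probability tending to one,
$\Gamma\overset{p}{\to}HV_F(q)-V_*(F)$, and
\[
  \sqrt n\,\big(\widehat\theta-\theta(F)\big)\overset{d}{\to}
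  \mathcal N\big(0,V_*(F)\big).
\]
\end{enumerate}
\end{theorem}

Take $H=1$. Part (a) says that the predicted gain $\Gamma$ can be subtracted from
the true benchmark variance, although the pilot variances may be far below the
true ones. Part (b) says that the protection is rarely needed at any fixed
distribution, so that the usual standard errors remain pointwise valid. Whenever
the Neyman Allocation lies in $\cP_*$, the procedure is fully efficient.

The proof of (a) must show that $\mathcal I$ is not empty, that is, that any two
members of $\cC$ have compatible values of $\theta$. This rests on the following
inequality.

\begin{proposition}\label{prop:key}
Let $0<\pi\le w$. For every $t\in(0,1)$ there is $\alpha\in(0,1)$ with
$\alpha(1-\alpha)\ge t(1-t)$ such that
\[
  \Phi_\alpha(x,y)\ \ge\ \frac{\cE(\pi,w)}{2}\,\Delta_t(x,y)
  \quad\text{for all }x,y\ge0,
  \qquad
  \Delta_t(x,y):=\frac{(x-y)^2}{x/t+y/(1-t)},
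\]
where $\Delta_t(0,0)=0$.
\end{proposition}

In the toy example, $\alpha$ could be chosen separately for each pair of
intensities. Here one $\alpha$ serves for all pairs, with no loss in the constant.
The inequality can therefore be integrated over arbitrary tails and summed over
groups.

\subsection{No Procedure Crosses the Frontier}

\begin{theorem}\label{thm:lower}
Let $\pi\in[0,1)$, $H\ge1$ and $0<w<w_*(\pi,H)$. There are
$\varepsilon,c,\delta_0>0$, depending only on $(\pi,H,w)$, such that for all
$\delta\le\delta_0$, every $(H+\varepsilon,\delta)$-safe two-wave procedure
satisfies
\[
  \limsup_{n\to\infty}\Prob_F(\widehat p_a\le wq_a)\le\delta^{c}
  \qquad\text{for every $F$ and every $a$}.
\]
If $w<1/(2H)$, the same holds for every $(H+\varepsilon,\delta)$-safe sequential
procedure.
\end{theorem}

The restriction binds at every $F$, including normal distributions with very
unequal variances. The reason is that the data from any $F$ could also have come
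from a distribution with an additional rare outcome. The restriction on the
allocation implies one on precision.

\begin{corollary}\label{cor:variance}
Let $w,\varepsilon,c,\delta$ be as in the first part of Theorem~\ref{thm:lower},
and take an $(H+\varepsilon,\delta)$-safe two-wave procedure. Consider normal
outcomes with fixed positive variances. Suppose that, for every vector of means,
$\sqrt n(\widehat\theta-\theta)$ converges in distribution to a law with second
moment at most $\overline v$. Then
\[
  \overline v\ \ge\ (1-K\delta^c)\,
  \min\{V_F(p):\ p\in\cP,\ p_a\ge wq_a\text{ for all }a\}.
\]
\end{corollary}

As $w\uparrow w_*$, the minimum tends to $V_*(F)$ by compactness. Hence the
variance in Theorem~\ref{thm:upper}(b) is the best that safety allows in the limit
$\delta\to0$. By Proposition~\ref{prop:frontier}(ii), a two-wave procedure with
$\pi=1/(2H)$ reaches the limit that applies to all sequential procedures, and no
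smaller pilot does.

\begin{remark}
The two theorems match as $\delta\to0$. We do not determine the frontier at a
fixed level such as $\delta=0.05$, and we have not optimized $\eta_0$ or
$\delta_0$. The estimator depends on $\delta$, as it must for guarantees of this
kind over all finite variances \citep{devroye}.
\end{remark}

\section{Implications for Pilot Size}\label{sec:size}

Table~\ref{tab:frontier} evaluates \eqref{eq:formula} in the leading case with
$H=1$. The second row is the smallest safe share, $w_*/2$. The third is the
largest ratio of standard deviations at which the Neyman variance is attained,
$(2-w_*)/w_*$. The last is the largest possible reduction in variance relative to
balance, $1-1/(2-w_*)$. With known variances this reduction would be $50\%$.

\begin{table}[htbp]
\centering\small
\caption{The frontier with two arms and no tolerated loss.}\label{tab:frontier}
\begin{tabular}{lcccccccc}
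\toprule
Pilot share $\pi$ & 0 & 0.02 & 0.05 & 0.10 & 0.20 & 0.30 & 0.40 & 0.50\\
\midrule
Smallest safe share & 0.500 & 0.467 & 0.447 & 0.425 & 0.391 & 0.361 & 0.330 & 0.250\\
Largest efficient s.d.\ ratio & 1 & 1.14 & 1.24 & 1.35 & 1.56 & 1.77 & 2.03 & 3\\
Largest reduction (\%) & 0 & 6 & 10 & 13 & 18 & 22 & 25 & 33\\
\bottomrule
\end{tabular}
\end{table}

The relevant measure of pilot size is its share of the experiment. Pilots of order
$n^{1/2}$ or $n^{2/3}$, recommended under stronger assumptions by \citet{zhao} and
\citet{yamin} respectively, have $\pi=0$. Any fixed imbalance based on them relies
on those assumptions or accepts some worst-case loss. On the other hand, the
square-root law makes the first few percent of pilot share the most valuable.

Most of the standard deviation ratios reported by \citet{cai} are close to one,
and the table shows that a modest pilot share covers such cases. Ratios above
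three are out of reach for every safe design with $H=1$. Accepting a small loss
widens the range. For example, with $\pi=0.1$, raising $H$ from $1$ to $1.1$
lowers the smallest safe share from $0.425$ to $0.383$.

\section{Conclusion}\label{sec:conclusion}

Heavy tails limit how far a pilot can be trusted, but the limit does not depend on
how heavy they are. Under finite variances alone and at high confidence, the
allocations that can be used without a worst-case loss form an explicit set
determined by the pilot's share of the sample. Within that set, a researcher can
follow the feasible Neyman Allocation and keep its full benefit, provided that the
estimator accounts for outcomes the pilot did not anticipate. Outside that set, no
estimator preserves the guarantee of a balanced experiment.

\appendix
\section{Proofs}\label{sec:proofs}

Replacing $Y_{a,i}$ by $\gamma_aY_{a,i}$, we assume that $\gamma_a=1$. Write
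$A_\alpha=\alpha x+(1-\alpha)y$ and $G_\alpha=x^\alpha y^{1-\alpha}$, so that
\begin{equation}\label{eq:split}
  \Phi_\alpha=\pi A_\alpha+(w-\pi)(A_\alpha-G_\alpha).
\end{equation}
Taylor's theorem with remainder gives, for $x,y\ge0$ not both zero,
\begin{equation}\label{eq:taylor}
  A_\alpha-G_\alpha\ge\frac{\alpha(1-\alpha)(x-y)^2}{2\max(x,y)},
  \qquad
  x\log\frac xy-x+y\ge\frac{(x-y)^2}{2\max(x,y)}.
\end{equation}
For distributions $P,Q$ with densities $f,g$, let
$d(P,Q)^2=\int(\sqrt f-\sqrt g)^2$. We use the standard bounds
$d(P,Q)^2\le\KL(P\|Q)$ and $\int|f-g|\le2d(P,Q)$.

\subsection{Proof of Proposition \ref{prop:frontier}}

By \eqref{eq:split}, $\cE$ is nondecreasing in $w$ and in $\pi$, and it is
homogeneous of degree one. It is upper semicontinuous, being an infimum of
continuous functions. Taking $\alpha=1/2$ and $\alpha=1$ for lower bounds, and
using $\Phi_\alpha(r,1)\le wr$ with $r\to\infty$ for an upper bound, gives
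\begin{equation}\label{eq:Ebounds}
  \max(w,2\pi)\le\cE(\pi,w)\le2w .
\end{equation}
The set defining $w_*$ is therefore closed and nonempty, so its minimum is
attained.

\emph{(i)} Let $r=e^{2y}$ with $y>0$, and let $\rho=\log\{w/(w-\pi)\}$ and
$h(y)=y\coth y-1+\log(\sinh y/y)$. The map $\alpha\mapsto\Phi_\alpha(r,1)$ is
concave. Its derivative at $1/2$ is
\begin{equation}\label{eq:deriv}
  w(r-1)-(w-\pi)\sqrt r\log r>0 .
\end{equation}
Its maximum over $\alpha\in\mathbb R$ occurs where
$(w-\pi)r^\alpha=\nu:=w(r-1)/\log r=we^y\sinh y/y$. The maximum equals
\[
  w-\nu+\nu\log\frac{\nu}{w-\pi}=\nu\{h(y)+\rho\}.
\]
Since $(\sqrt r-1)^2=2y\nu\tanh(y/2)/w$, the right side of \eqref{eq:formula} is
the definition of $\cE$ with $\alpha$ ranging over $\mathbb R$.

The maximizer is at most one exactly when $w(1-1/r)\le(w-\pi)\log r$. If $\pi=0$,
this always holds. If $\pi>0$, it holds exactly for $r\ge r_0$, for some $r_0>1$.
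For $r\le r_0$, the ratio maximized over $[0,1]$ is $2\pi r/(\sqrt r-1)^2$, which
decreases in $r$, and the ratio maximized over $\mathbb R$ is no smaller. Both
infima can therefore be restricted to $r\ge r_0$, where the two ratios agree.

\emph{(ii)} The scaling identity follows from homogeneity. Letting $y\to0$ in
\eqref{eq:formula} and using \eqref{eq:Ebounds} gives $\cE(0,w)=w$, so
$w_*(0,H)=1/H$. The bounds on $w_*$ and the case $\pi H\ge1/2$ follow from
\eqref{eq:Ebounds}. For the last claim it suffices to show that $\cE(\pi,w)<2w$
when $w>\pi$. For all $\alpha\in[0,1]$,
\[
  wr-\Phi_\alpha(r,1)=w(1-\alpha)(r-1)+(w-\pi)r^\alpha
  \ge\min\{w(r-1)/4,\ (w-\pi)r^{3/4}\}.
\]
For large $r$ this exceeds $2w\sqrt r$, and then
$\max_\alpha\Phi_\alpha(r,1)<w(\sqrt r-1)^2$.

\emph{(iii)} Let $\chi(y)=h(y)/\{y\tanh(y/2)\}$. As $y\to0$,
\[
  h(y)=\frac{y^2}2-\frac{y^4}{36}+O(y^6),\qquad
  y\tanh\frac y2=\frac{y^2}2-\frac{y^4}{24}+O(y^6),
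\]
so $\chi(y)=1+y^2/36+O(y^4)$. When $\pi=0$ and $w=1$, the ratio defining $\cE$
equals one at $\alpha=1/2$, so \eqref{eq:deriv} gives $\chi(y)>1$ for all $y>0$.
Also $\chi(y)\to2$ as $y\to\infty$. Hence $\chi(y)-1\ge c\min(y^2,1)$ for some
$c>0$.

As $\rho\to0$, the choice $y^4=72\rho$ shows that the infimum in
\eqref{eq:formula} is at most $1+\sqrt{2\rho}/3+O(\rho)$. The infimum can thus be
restricted to $y^2=O(\sqrt\rho)$. There the objective is
\[
  1+\frac{y^2}{36}+\frac{2\rho}{y^2}+O(\rho)\ \ge\ 1+\frac{\sqrt{2\rho}}3+O(\rho).
\]
It follows that $\cE(\pi,w)=w+\sqrt{2\pi w}/3+O(\pi)$ uniformly in
$w\in[1/2,1]$, which gives the expansion of $w_*$. In particular $w_*(\pi,1)<1$
for small $\pi>0$. Monotonicity of $\cE$ in $\pi$ extends this to $\pi<1/2$, and
(ii) covers $\pi\ge1/2$. \qed

\subsection{Proof of Proposition \ref{prop:key}}

By homogeneity take $w=1$. Let $u=1-\pi\in[0,1)$ and $c=\cE(\pi,1)/2\le1$, so
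that $\Phi_\alpha=A_\alpha-uG_\alpha$. By continuity we may assume $x,y>0$. Direct
calculation and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:Delta}
  \Delta_t(x,y)=A_t-\Big(\frac tx+\frac{1-t}y\Big)^{-1},
  \qquad \Delta_t(x,y)\le(\sqrt x-\sqrt y)^2 .
\end{equation}
If $c\le1-u$, then $\Phi_t\ge(1-u)A_t\ge c\Delta_t$ and we take $\alpha=t$.
Suppose from now on that $c>1-u$.

\emph{Step 1: there is $\beta\in[1/2,1)$ such that}
\begin{equation}\label{eq:step1}
  \Phi_\beta(x,y)\ge c(\sqrt x-\sqrt y)^2\qquad\text{whenever }x\ge y .
\end{equation}
Consider $\Phi_\alpha(r,1)/(\sqrt r-1)^2$ on $[1/2,1]\times(1,\infty)$. It is
continuous and concave in $\alpha$. We claim that it is quasiconvex in $r$. For
any real $\kappa$, let
\[
  \varphi(z)=\Phi_\alpha(z^2,1)-\kappa(z-1)^2 .
\]
This is a polynomial of degree at most two minus $uz^{2\alpha}$, so
$\varphi'''\ge0$ on $(0,\infty)$. Also $\varphi(1)=1-u>0$. If
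$\{z>1:\varphi(z)<0\}$ were not an interval, there would be $1<z_1<z_2<z_3$ with
$\varphi(z_1)<0\le\varphi(z_2)$ and $\varphi(z_3)<0$. The third divided difference
of $\varphi$ at $1,z_1,z_2,z_3$ would then be negative, contradicting
$\varphi'''\ge0$. This proves the claim.

The theorem of \citet{sion} states that, for a continuous function on a product of
convex sets, one of them compact, that is quasiconcave in the first argument and
quasiconvex in the second, the supremum over the first and the infimum over the
second commute. By \eqref{eq:deriv}, restricting $\alpha$ to $[1/2,1]$ does not
change the maximum in the definition of $\cE$. The infimum over $r$ is upper
semicontinuous in $\alpha$, so it attains the value $c$ at some
$\beta\in[1/2,1]$. This gives \eqref{eq:step1}. If $\beta=1$, letting
$x/y\to\infty$ would give $c\le1-u$. Hence $\beta<1$.

\emph{Step 2: if $1-\beta\le t\le\beta$, then $\Phi_t\ge c\Delta_t$ everywhere.}
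Assume $x\ne y$. Let $Z$ equal $\log(x/G_t)$ with probability $t$ and
$\log(y/G_t)$ otherwise, so that $\E Z=0$. By \eqref{eq:Delta}, the claim is
\begin{equation}\label{eq:step2}
  (1-c)\,\E e^{Z}+\frac{c}{\E e^{-Z}}\ \ge\ u .
\end{equation}
By \eqref{eq:step1} and \eqref{eq:Delta}, this inequality holds for every
mean-zero two-valued variable whose larger value has probability $\beta$. For our
$Z$, that probability is at most $\beta$, and we may assume it is smaller.

Let $Z'$ be a mean-zero two-valued variable whose larger value has probability
$\beta$, scaled so that $\E e^{Z'}=\E e^Z$. It suffices to show that
$\E e^{-Z'}\ge\E e^{-Z}$. We use a Chebyshev-system comparison of the kind in
\citet{karlin}. Write the values as $z_-<0<z_+$ and $z'_-<0<z'_+$. If one of the
intervals $[z_-,z_+]$ and $[z'_-,z'_+]$ contained the other, the two laws would be
strictly ordered in the convex order, contradicting $\E e^{Z'}=\E e^Z$. The mean
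constraints give $|z'_-|/z'_+>|z_-|/z_+$. Therefore
\[
  z'_-<z_-<z'_+<z_+ .
\]
Choose $b_0,b_1,b_2$ so that $\psi(z)=e^{-z}-b_0-b_1z-b_2e^z$ vanishes at $z'_-$,
$z_-$ and $z'_+$. This is possible because a nontrivial combination of $1,z,e^z$
has at most two zeros. Since $\psi''$ has at most one zero, and that zero is
simple, Rolle's theorem shows that these three zeros of $\psi$ are simple and that
there are no others. As $\psi(z)\to+\infty$ when $z\to-\infty$, we get
$\psi(z_+)<0$. Hence
\[
  \E e^{-Z'}-\E e^{-Z}=\E\psi(Z')-\E\psi(Z)>0 ,
\]
which proves \eqref{eq:step2}.

\emph{Step 3.} Let $\alpha$ be the point of $[1-\beta,\beta]$ closest to $t$. Then
$\alpha(1-\alpha)\ge t(1-t)$. By Step 2 and symmetry, only the case $t>\beta$
remains. If $x\ge y$, use \eqref{eq:step1} and \eqref{eq:Delta}. If $x<y$, then
$x/t+y/(1-t)$ increases in $t$ on $[1/2,1)$, so $\Delta_t\le\Delta_\beta$ and
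Step 2 applies. \qed

\subsection{Proof of Theorem \ref{thm:upper}(a)}

In this subsection, $C$ denotes constants that depend only on $(\pi,H,q)$ and may
change from line to line. We take $\eta$ small, $\ell\ge1$ and
$n\ge\ell/\eta^2$. Then $n\ge n_a\ge m_a\ge n/C$ and $m_a\ge2\ell$. The proof has
three lemmas. The first shows that $\cC$ contains a distribution that can stand in
for $F$.

\begin{lemma}\label{lem:cover}
With probability at least $1-C\eta^{-6K}\delta^{1+\eta/2}$, the set $\cC$ contains
some $P^*$ with $\theta(P^*)=\theta(F)$ and $V_{P^*}(q)\le(1+\eta)V_F(q)$.
\end{lemma}

\begin{proof}
Let $D_a$ be the infimum of $n_a\KL(\widehat P_a\|P_a)$ over distributions $P_a$
with mean $\mu(a)$ and variance at most $(1+\eta)\sigma^2(a)$. It suffices to
bound the probability that $\sum_a(D_a+\rho_aN_a)\ge\ell$. Groups with
$\sigma(a)=0$ have $D_a=N_a=0$ and are omitted below. In the other groups,
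standardize the outcomes as
$X_{a,i}=(Y_{a,i}-\mu(a))/\{\sqrt{1+\eta}\,\sigma(a)\}$. These have mean zero and
second moment $1-\zeta$, where $\zeta=\eta/(1+\eta)$. Define
\[
  \Xi=\{\xi\in\mathbb R^2:\ \xi_1^2\le4\xi_2(1-\xi_2)\},\qquad
  \cM_a(\xi)=\prod_{i\le n_a}\{1+\xi_1X_{a,i}+\xi_2(X_{a,i}^2-1)\}.
\]
For $\xi\in\Xi$ each factor is nonnegative, and $\cM_a$ is log-concave on $\Xi$.
Put $s=(1+\eta/2)/(1+\eta)$.

\emph{Step 1: some $\xi^*\in\Xi$ has $\cM_a(\xi^*)\ge e^{D_a}$.} Work on the
standardized scale. For a finite measure $P$, let
$\mathcal D(P)=\sum_x\widehat P_a\{x\}\log(\widehat P_a\{x\}/P\{x\})$. Let
$\phi(b_0,b_1,b_2)$ be the infimum of $\mathcal D(P)$ over measures with mass
$b_0$, first moment $b_1$ and second moment at most $b_2$. Then
$\phi(1,0,1)=D_a/n_a$. The function $\phi$ is convex and at least $-\log b_0$. It
is finite near $(1,0,1)$, as we see by adding a point mass to a small multiple of
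$\widehat P_a$. It therefore has a subgradient $-(k_0,k_1,k_2)$ at that point.
With $k(x)=k_0+k_1x+k_2x^2$, this means that
\[
  \mathcal D(P)+\int k\,dP-(k_0+k_2)\ \ge\ D_a/n_a
\]
for every finite measure $P$ with a finite second moment. Adding a large point
mass to $\widehat P_a$ shows that $k\ge0$ everywhere and that $k>0$ at the data
points. In particular $k_0+k_2>0$. Now take $dP=d\widehat P_a/k$ and use
$1-z\le-\log z$ to obtain
\[
  D_a\le\sum_{i\le n_a}\log\frac{k(X_{a,i})}{k_0+k_2}.
\]
The point $\xi^*=(k_1,k_2)/(k_0+k_2)$ lies in $\Xi$ because $k\ge0$.

\emph{Step 2: from the maximum to an integral.} Let
$\Xi_0=\{\xi:\xi_1^2\le\xi_2\le1/(2n)\}\subset\Xi$, which has area
$\frac43(2n)^{-3/2}$. For $\xi\in\Xi_0$ and any $x$,
\[
  (1-\xi_2+\xi_2x^2)^2-\xi_1^2x^2\ge(1-\xi_2)^2 .
\]
Hence $\cM_a(\xi_1,\xi_2)\,\cM_a(-\xi_1,\xi_2)\ge(1-\xi_2)^{2n}\ge1/4$, and so
$\cM_a\ge1/2$ on at least half of $\Xi_0$. For $\xi$ in that half, log-concavity
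gives $\cM_a(s\xi^*+(1-s)\xi)\ge e^{sD_a}/2$. Integrating over these points,
\begin{equation}\label{eq:mixture}
  e^{sD_a}\le\frac{3(2n)^{3/2}}{(1-s)^2}\int_\Xi\cM_a(\xi)\,d\xi .
\end{equation}

\emph{Step 3: the exceedances.} We claim that, under arbitrary outcome
distributions $F'$,
\begin{equation}\label{eq:exceed}
  \E_{F'}\exp\Big(s\sum_a\rho_aN_a\Big)\le\prod_a\frac{e^2}{(1-s)^2}.
\end{equation}
Given the pilot, the $n_a$ are fixed and the $N_a$ are independent binomial
variables with $n_a-m_a$ trials and success probabilities
$\omega_a=F'_a(I_a^c)$. By convexity, $e^{s\rho_a}-1\le s(e^{\rho_a}-1)$. When
$n_a>m_a$ we also have $(n_a-m_a)(e^{\rho_a}-1)=m_a$. Therefore, whatever $n_a$
is,
\[
  \E_{F'}[e^{s\rho_aN_a}\mid\text{pilot}]\le e^{sm_a\omega_a}.
\]
The $\omega_a$ are independent. By the quantile transformation, $\omega_a$ is at
most one minus the range of $m_a$ independent uniform variables. That quantity has
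density $m_a(m_a-1)x(1-x)^{m_a-2}\le e^2m_a^2xe^{-m_ax}$ on $[0,1]$. Integration
gives \eqref{eq:exceed}.

\emph{Step 4: change of measure.} Fix $\xi^a\in\Xi$ for each $a$. Let $F'_a$ have
density $\{1+\xi^a_1X+\xi^a_2(X^2-1)\}/(1-\zeta\xi^a_2)$ with respect to $F_a$,
where $X$ is the standardized outcome. The likelihood ratio of the observed data,
under the same design, is $\prod_a\cM_a(\xi^a)(1-\zeta\xi_2^a)^{-n_a}$. Since
$n_a\ge m_a$, \eqref{eq:exceed} gives
\[
  \E_F\prod_a\cM_a(\xi^a)e^{s\rho_aN_a}
  \le\prod_a\frac{e^2}{(1-s)^2}\,e^{-\zeta m_a\xi^a_2}.
\]
Moreover,
\[
  \int_\Xi e^{-\zeta m_a\xi_2}\,d\xi
  \le\int_0^\infty4\sqrt z\,e^{-\zeta m_az}\,dz\le4(\zeta m_a)^{-3/2}.
\]
Combine these bounds with \eqref{eq:mixture}, and use $1-s\ge\eta/4$,
$\zeta\ge\eta/2$ and $m_a\ge n/C$. The powers of $n$ cancel, leaving
\[
  \E_F\exp\Big(s\sum_a(D_a+\rho_aN_a)\Big)\le C\eta^{-6K}.
\]
Markov's inequality and $e^{-s\ell}=\delta^{1+\eta/2}$ finish the proof.
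\end{proof}

The second lemma shows that the two waves agree inside the range of the pilot.

\begin{lemma}\label{lem:core}
With probability at least $1-Ce^{-\ell}$, there are $z_a\in I_a$ such that, for
all $a$,
\[
  \Big|\int_{I_a}(y-z_a)\,d\widehat P_a\Big|
  +\Big|\Big(\int_{I_a}(y-z_a)^2\,d\widehat P_a\Big)^{1/2}-\widetilde\sigma(a)\Big|
  \le CR_a\sqrt{\ell/n}.
\]
\end{lemma}

\begin{proof}
Fix $a$ and drop it from $I_a$, $R_a$ and $m_a$. Write $Y_{a,i}=F_a^{-1}(U_i)$
with independent uniform $U_i$. Let $U_-$ and $U_+$ be the extremes of
$U_1,\dots,U_m$. They determine $I$. With probability at least $1-2e^{-\ell}$ we
have $U_-\le\ell/m$ and $1-U_+\le\ell/m$, and we work on this event. Let $z\in I$
and $\tau^2$ be the mean and variance of $F_a^{-1}(U)$ when $U$ is uniform on
$(U_-,U_+)$. Put $X_i=(Y_{a,i}-z)\mathbf 1\{Y_{a,i}\in I\}$, so that $|X_i|\le R$.

Given $U_-$, $U_+$ and their positions, the pilot variables $X_i$ are independent.
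All but two have mean zero and second moment $\tau^2$. Given the entire pilot in
all groups, $n_a$ is fixed and the main-wave variables $X_i$ are i.i.d., with
$|\E X_i|\le2R\ell/m$ and $|\E X_i^2-\tau^2|\le2R^2\ell/m$. Thus, in either wave
and under the corresponding conditioning,
\[
  \Big|\sum\E X_i\Big|\le CR\ell,\qquad
  \Big|\sum(\E X_i^2-\tau^2)\Big|\le CR^2\ell,\qquad
  \sum\E X_i^4\le R^2(n\tau^2+CR^2\ell).
\]
By the inequalities of Hoeffding and Bernstein, with probability at least
$1-8e^{-\ell}$, both waves satisfy
\[
  \Big|\sum X_i\Big|\le CR\sqrt{n\ell},\qquad
  \Big|\sum(X_i^2-\tau^2)\Big|\le C\big(R\tau\sqrt{n\ell}+R^2\ell\big).
\]
Let $b=R\sqrt{\ell/n}$. For both $k=m$ and $k=n_a$, it follows that
\[
  \Big|\frac1k\sum_{i\le k}X_i\Big|\le Cb,\qquad
  \Big|\frac1k\sum_{i\le k}X_i^2-\tau^2\Big|\le C(\tau b+b^2).
\]
Considering $\tau\ge b$ and $\tau<b$ separately, the second bound implies that
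$(k^{-1}\sum_{i\le k}X_i^2)^{1/2}$ is within $Cb$ of $\tau$. Finally,
$\widetilde\sigma(a)$ differs from $(m^{-1}\sum_{i\le m}X_i^2)^{1/2}$ by at most
$|m^{-1}\sum_{i\le m}X_i|$. A union bound over $a$ completes the proof.
\end{proof}

The third lemma is deterministic.

\begin{lemma}\label{lem:pair}
On the event of Lemma~\ref{lem:core}, all $P,Q\in\cC$ satisfy
$(H+\sqrt\eta)V_P(q)\ge\Gamma$ and
\[
  |\theta(P)-\theta(Q)|\le r(P)+r(Q).
\]
\end{lemma}

\begin{proof}
Let $f_a$, $g_a$ and $\widehat f_a$ be densities of $P_a$, $Q_a$ and
$\widehat P_a$ with respect to a common measure. Write $\sigma_P^2(a)$ for the
variance of $P_a$. Below, $A_\alpha$, $G_\alpha$, $\Phi_\alpha$ and $\Delta_t$ are
evaluated at $(f_a,g_a)$.

Let $u_a(y)=1$ on $I_a$ and $u_a(y)=1-m_a/n_a$ off $I_a$. Multiply the
inequalities defining $P\in\cC$ and $Q\in\cC$ by $\alpha$ and $1-\alpha$, where
$\alpha\in(0,1)$, and add them. This gives
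\[
  \ell\ge\sum_an_a\int\Big(\widehat f_a\log\frac{\widehat f_a}{u_aG_\alpha}
  -\widehat f_a+A_\alpha\Big).
\]
Since $x\log(x/y)-x\ge-y$,
\begin{equation}\label{eq:budget}
  \ell\ge\sum_a\Big[n_a\int_{I_a}(A_\alpha-G_\alpha)
  +\int_{I_a^c}\big\{m_aA_\alpha+(n_a-m_a)(A_\alpha-G_\alpha)\big\}\Big].
\end{equation}

\emph{Irregular pilots.} Here $\widehat p=q$ and $\Gamma=0$. Let
$d_a=d(P_a,Q_a)$. Taking $\alpha=1/2$ in \eqref{eq:budget} gives
$\sum_an_ad_a^2\le2\ell$, so $d_a\le C\eta$. Let $\delta_a$ be the absolute
difference between the means of $P_a$ and $Q_a$. Center the outcome at the mean of
$P_a$ and write $f_a-g_a=(\sqrt{f_a}-\sqrt{g_a})(\sqrt{f_a}+\sqrt{g_a})$. The
Cauchy--Schwarz inequality gives
$\delta_a\le d_a\{\sigma_P(a)+\sigma_Q(a)+\delta_a\}$. Hence
\[
  |\theta(P)-\theta(Q)|\le(1+C\eta)\sum_ad_a\{\sigma_P(a)+\sigma_Q(a)\}
  \le(1+C\eta)\sqrt{\frac{2\ell}{n}}\Big(\sqrt{V_P(q)}+\sqrt{V_Q(q)}\Big).
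\]
This is at most $r(P)+r(Q)$ for small $\eta$.

\emph{Regular pilots, Step 1: moments.} Let $v=\widetilde V(q)$, and write
$x=y-z_a$ in integrals for group $a$. By \eqref{eq:gate},
$R_a\sqrt{\ell/n}\le\eta\sqrt v$. Also $\widetilde\sigma^2(a)\le v$, and both
$d(\widehat P_a,P_a)$ and $d(\widehat P_a,Q_a)$ are at most $C\sqrt{\ell/n}$. On
$I_a$ we have $|x|\le R_a$, and everywhere
\[
  \big|\sqrt{\max(f_a,g_a)}-\widehat f_a^{\,1/2}\big|
  \le\big|\sqrt{f_a}-\widehat f_a^{\,1/2}\big|+\big|\sqrt{g_a}-\widehat f_a^{\,1/2}\big|.
\]
Lemma~\ref{lem:core} and the triangle inequality in $L^2$ therefore give
\begin{equation}\label{eq:inside}
  \Big|\int_{I_a}x^2f_a-\widetilde\sigma^2(a)\Big|\le C\eta v,\qquad
  \int_{I_a}x^2\max(f_a,g_a)\le\widetilde\sigma^2(a)+C\eta v .
\end{equation}
Since $\rho_aN_a\le\ell$ and $\rho_a\ge m_a/n$, we have $N_a\le C\ell$. Hence
$P_a(I_a^c)\le2N_a/n_a+2d(\widehat P_a,P_a)^2\le C\eta^2$. It follows that
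\begin{align*}
  \Big|\int xf_a\Big|
  &\le\Big|\int_{I_a}x\widehat f_a\Big|+2R_a\,d(\widehat P_a,P_a)
   +\Big(P_a(I_a^c)\int x^2f_a\Big)^{1/2}\\
  &\le C\eta\sqrt v+C\eta\Big(\int x^2f_a\Big)^{1/2}.
\end{align*}
Let $B_P=\sum_aq_a^{-1}\int x^2f_a$. The last display gives
$V_P(q)\ge(1-C\eta^2)B_P-C\eta^2v$, and \eqref{eq:inside} gives
$B_P\ge(1-C\eta)v$. Therefore
\begin{equation}\label{eq:BP}
  \max(B_P,v)\le(1+C\eta)V_P(q).
\end{equation}
Define
\[
  S_P^2=\sum_a\Big[\frac n{n_a}\int_{I_a}x^2\max(f_a,g_a)
  +\frac H{q_a}\int_{I_a^c}x^2f_a\Big],
\]
and define $S_Q^2$ with $g_a$ in place of $f_a$ in the last integral. We have
$n/n_a\le(1+C\eta)/\widehat p_a\le C$. Also $\widetilde V(\widehat p)\le v$,
because $q\in\cP_*$. By \eqref{eq:inside} and \eqref{eq:BP},
\begin{equation}\label{eq:SP}
  0\le S_P^2\le\widetilde V(\widehat p)+H(B_P-v)+C\eta v
  \le(H+C\eta)V_P(q)-\Gamma .
\end{equation}
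The same holds for $Q$. This proves the first claim.

\emph{Regular pilots, Step 2: the difference in $\theta$.} Fix $t\in(0,1)$. Take
$\alpha$ from Proposition~\ref{prop:key} with $w=w_*$, and recall that
$\cE(\pi,w_*)\ge1/H$. Since $\widehat p\in\cP_*$, we have $m_a\ge\pi q_an-1$ and
$n_a-m_a\ge(w_*-\pi)q_an-1$. By \eqref{eq:split} and
$\Phi_\alpha\ge\pi A_\alpha$, the integrand off $I_a$ in \eqref{eq:budget} is at
least
\[
  nq_a\Phi_\alpha-2A_\alpha\ \ge\ (1-C\eta)\,nq_a\Phi_\alpha
  \ \ge\ (1-C\eta)\frac{nq_a}{2H}\,\Delta_t .
\]
On $I_a$, use \eqref{eq:taylor} and $\alpha(1-\alpha)\ge t(1-t)$. With
\[
  W_a=\begin{cases}
  \dfrac n{n_a}\max(f_a,g_a)\Big(\dfrac1t+\dfrac1{1-t}\Big)&\text{on }I_a,\\[2ex]
  \dfrac H{q_a}\Big(\dfrac{f_a}t+\dfrac{g_a}{1-t}\Big)&\text{off }I_a,
  \end{cases}
\]
inequality \eqref{eq:budget} yields
$\sum_a\int(f_a-g_a)^2/W_a\le(1+C\eta)\,2\ell/n$, where $0/0=0$. By the
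Cauchy--Schwarz inequality,
\[
  \{\theta(P)-\theta(Q)\}^2=\Big(\sum_a\int x(f_a-g_a)\Big)^2
  \le(1+C\eta)\frac{2\ell}n\Big(\frac{S_P^2}t+\frac{S_Q^2}{1-t}\Big).
\]
The infimum over $t$ of the last factor is $(S_P+S_Q)^2$. By \eqref{eq:SP},
$(1+C\eta)(2\ell/n)S_P^2\le r(P)^2$ for small $\eta$, and likewise for $Q$. This
proves the second claim.
\end{proof}

We can now prove part (a). For small $\delta$, the events of
Lemmas~\ref{lem:cover} and \ref{lem:core} hold together with probability at least
$1-\delta$. On their intersection, the compact intervals defining $\mathcal I$
meet pairwise by Lemma~\ref{lem:pair}, so they have a common point. Hence
$\widehat\theta\in\mathcal I$ and $|\widehat\theta-\theta(F)|\le r(P^*)$. Finally,
\[
  r(P^*)^2\le\frac{2\log(1/\delta)}n\Big\{(1+\eta)^2(H+\sqrt\eta)V_F(q)-\Gamma\Big\},
\]
and $(1+\eta)^2(H+\sqrt\eta)\le H+2\sqrt\eta$ for small $\eta$. \qed

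\subsection{Proof of Theorem \ref{thm:upper}(b)}

Finite variances imply that $\max_{i\le n}|Y_{a,i}|=o(\sqrt n)$ almost surely, and
that $\widetilde V\to V_F$ uniformly on $\cP_*$. The pilot is therefore regular
with probability tending to one. It follows that
$V_F(\widehat p)\overset{p}{\to}V_*(F)$ and
$\Gamma\overset{p}{\to}HV_F(q)-V_*(F)$.

Let $p^*$ minimize $V_F$ on the convex set $\cP_*$. By strict convexity, its
coordinates with $\sigma(a)>0$ are unique, and
$\widehat p_a\overset{p}{\to}p_a^*$ for these $a$. By Kolmogorov's maximal
inequality, replacing $n_a$ with $\lfloor np_a^*\rfloor$ changes each sample mean
by $o_p(n^{-1/2})$. The central limit theorem then gives
$\sqrt n\{\theta(\widehat P)-\theta(F)\}\overset{d}{\to}\mathcal N(0,V_*(F))$.

It remains to show that $\theta(\widehat P)\in\mathcal I$ with probability tending
to one. Let $I'_a$ be the smallest closed interval containing all $n_a$ outcomes
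in group $a$. Its length is $o_p(\sqrt n)$. Let $x$ be the outcome minus the mean
of $\widehat P_a$. Take $P\in\cC$, with densities as before. Since $\widehat f_a$
vanishes off $I'_a$, \eqref{eq:taylor} gives
\[
  \ell\ge\sum_an_a\Big[\int_{I'_a}\frac{(f_a-\widehat f_a)^2}{2\max(f_a,\widehat f_a)}
  +\int_{(I'_a)^c}f_a\Big].
\]
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:onesided}
  \{\theta(P)-\theta(\widehat P)\}^2\le\frac{2\ell}n\sum_a
  \Big[\frac n{n_a}\int_{I'_a}x^2\max(f_a,\widehat f_a)
  +\frac n{2n_a}\int_{(I'_a)^c}x^2f_a\Big].
\end{equation}
The remainders below are uniform over $P\in\cC$. We have
$d(\widehat P_a,P_a)=O(n^{-1/2})$ and $P_a((I'_a)^c)=O(1/n)$, and the variance of
$\widehat P_a$ converges to $\sigma^2(a)$. The arguments for \eqref{eq:inside} and
\eqref{eq:BP} then show that $\int_{I'_a}x^2\max(f_a,\widehat f_a)$ and
$\int_{I'_a}x^2f_a$ both equal $\sigma^2(a)+o_p(1)$, and that
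\[
  \int x^2f_a\le(1+o_p(1))\,\sigma_P^2(a)+o_p(1).
\]
In particular $V_P(q)\ge V_F(q)-o_p(1)$, and $V_F(q)>0$. Since $w_*\ge1/(2H)$, we
have $n/(2n_a)\le(1+o(1))H/q_a$. The sum in \eqref{eq:onesided} is therefore at
most
\[
  V_*(F)+H\{V_P(q)-V_F(q)\}+o_p(1)V_P(q)=(H+o_p(1))V_P(q)-\Gamma .
\]
With probability tending to one, $|\theta(P)-\theta(\widehat P)|\le r(P)$ for all
$P\in\cC$, as required. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

Consider two-wave procedures first. If $w<\pi$, the event
$\{\widehat p_a\le wq_a\}$ is empty for large $n$. So let $\pi\le w<w_*$, which
implies $H\cE(\pi,w)<1$. By the definition of $\cE$ and homogeneity, there are
$\varepsilon>0$ and $\lambda>\lambda'>0$ such that
\begin{equation}\label{eq:pair}
  \kappa:=\max_{0\le\alpha\le1}\Phi_\alpha(\lambda,\lambda')<1,
  \qquad(\sqrt\lambda-\sqrt{\lambda'})^2>2(H+\varepsilon).
\end{equation}
Let $\alpha$ attain the maximum, and let $\Phi'$ be the derivative with respect to
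$\alpha$ there. Put $\nu=(w-\pi)\lambda^\alpha(\lambda')^{1-\alpha}$. With $J$ as
in \eqref{eq:J}, direct calculation gives
\[
  J(\nu,\lambda)=\kappa+(1-\alpha)\Phi',\qquad
  J(\nu,\lambda')=\kappa-\alpha\Phi'.
\]
By the optimality of $\alpha$, both are at most $\kappa$.

Fix $F$ and $a$. Let $L=\log(1/\delta)$, $\overline n=nq_a$ and
$T=\lfloor w\overline n\rfloor$. Define $F^\lambda$ by flagging each outcome in
group $a$ independently with probability $\lambda L/\overline n$, and replacing
each flagged outcome by the number $n$. Define $F^{\lambda'}$ in the same way. As
$n\to\infty$,
\[
  \theta(F^\lambda)-\theta(F^{\lambda'})\sim(\lambda-\lambda')\frac L{q_a},
  \qquad
  \sqrt{\frac{2(H+\varepsilon)V_{F^\lambda}(q)L}n}
  \sim\sqrt{2(H+\varepsilon)\lambda}\,\frac L{q_a},
\]
and the second relation also holds for $\lambda'$. By \eqref{eq:pair}, the
intervals around $\theta(F^\lambda)$ and $\theta(F^{\lambda'})$ required by
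Definition~\ref{def:safe} are disjoint for large $n$.

Let $k=\lfloor\nu L\rfloor$. Let $\mathcal A$ be the event that none of the first
$m_a$ outcomes in group $a$ is flagged and exactly $k$ of the next $T-m_a$ are. By
the Poisson limit and Stirling's formula,
\[
  \lim_{n\to\infty}\Prob_{F^\lambda}(\mathcal A)
  =e^{-w\lambda L}\frac{\{(w-\pi)\lambda L\}^k}{k!}
  \ge\exp\{-\kappa L-O(\log L)\},
\]
where $0^0=1$ and the last term refers to $L\to\infty$. The same bound holds for
$\lambda'$.

Let $\mathcal B=\{\widehat p_a\le wq_a\}$. Given $\mathcal A$, the pilot has the
same law as under $F$, so $\mathcal B$ has conditional probability
$\Prob_F(\mathcal B)$. Given $\mathcal A$, the first $T$ outcomes in group $a$ and
the outcomes in all other groups also have the same joint law under $F^\lambda$
and $F^{\lambda'}$. On $\mathcal B$ the procedure sees nothing else. Hence
$\widehat\theta$ has the same law given $\mathcal A\cap\mathcal B$ under both
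distributions. It misses one of the two intervals with conditional probability at
least $1/2$. Safety therefore implies, for large $n$,
\[
  \delta\ge\tfrac12\,\Prob_F(\mathcal B)\,
  \min\{\Prob_{F^\lambda}(\mathcal A),\Prob_{F^{\lambda'}}(\mathcal A)\}.
\]
Thus $\limsup_n\Prob_F(\mathcal B)\le\delta^{1-\kappa}L^{O(1)}$. This is at most
$\delta^c$ with $c=(1-\kappa)/2$ for all small $\delta$. None of the constants
depends on $F$.

For sequential procedures with $w<1/(2H)$, choose $\varepsilon$ and $\lambda$ such
that $\kappa:=w\lambda<1$ and $\lambda>2(H+\varepsilon)$. Take $\lambda'=0$, so
that $F^{\lambda'}=F$. The two intervals are again disjoint for large $n$. Let
$\mathcal A$ be the event that none of the first $T$ outcomes in group $a$ is
flagged. Its probability under $F^\lambda$ tends to $\delta^\kappa$. Run the
procedure on the original and on the modified outcomes, with the same
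randomization. Let $\mathcal B$ be the event that $n_a\le T$ in the original run.
It is independent of the flags, and on $\mathcal A\cap\mathcal B$ the two runs
coincide. At least one run then misses its interval, so
$2\delta\ge\Prob_F(\mathcal B)\,\Prob_{F^\lambda}(\mathcal A)$. The conclusion
follows as before. \qed

\subsection{Proof of Corollary \ref{cor:variance}}

Let $V^w$ be the minimum in the statement. Give the means independent standard
normal priors. The design depends only on the observed data and on independent
randomization. The posterior of $\theta$ is therefore normal, with variance
$\sum_a\sigma^2(a)/\{n_a+\sigma^2(a)\}$. On the event that $\widehat p_a>wq_a$ for
all $a$, this variance is at least $(1-o(1))V^w/n$. By Theorem~\ref{thm:lower} and
Fatou's lemma, the marginal probability of this event is at least
$1-K\delta^c-o(1)$.

Fix $M>0$. The posterior mean minimizes the posterior expectation of
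$\min\{n(\widehat\theta-\theta)^2,M\}$, because the posterior is symmetric and
unimodal. With $Z$ standard normal, the Bayes risk therefore satisfies
\[
  \liminf_{n\to\infty}\E\min\{n(\widehat\theta-\theta)^2,M\}
  \ge(1-K\delta^c)\,\E\min\{V^wZ^2,M\}.
\]
By the assumed convergence in distribution and dominated convergence, the left
side is at most $\overline v$. Letting $M\to\infty$ completes the proof. \qed

\end{document}
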